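\documentclass[onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\wt}{wt}

\title{The Read Cost of Fault Tolerance for Linear Codes over a Fixed Field in Distributed DNA Data Storage}
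\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed DNA storage, $k$ information strands are encoded by a linear code, the coded strands are divided among $M$ containers, and each sequencing round returns one uniformly random strand from every container, without noise. Exactly $k$ reads are known to suffice if the field may grow with $k$, or if no container failure has to be tolerated. We determine the cost of fault tolerance over a fixed field up to an additive constant. Fix $q$, $\delta$ and $\alpha$, and consider $q$-ary linear layouts that store at most $\alpha k$ strands and survive the loss of any set of fewer than $\delta M$ containers. We prove that each of them needs at least $k+\log_q k-O(1)$ reads in expectation, whatever the number and the sizes of its containers. If $\alpha$ is large enough in terms of $\delta$, then $k+\log_q k+3$ reads suffice for large $k$. The lower bound follows from a converse for a single round. When a code of relative distance at least $\delta$ is split evenly among $k+m$ containers and $q^m\le ck$, one round fails with probability at least $cq^{-m}$, where $c>0$ depends only on $q$ and $\delta$. In this range, therefore, no such code and partition improve on the random-coding bound by more than a constant factor. In particular, over a fixed field, codes of large dimension and linear distance have no balanced one-round-perfect layout.
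\end{abstract}

\section{Introduction}\label{sec:intro}

Synthetic DNA is a dense and durable medium for archival data \cite{Church12,Organick18}. A file is written as a large set of short strands, and it is read back by a sequencer that samples these strands at random. Some reads repeat earlier ones, and others are determined by earlier ones through the code. The number of reads spent before decoding succeeds, which defines the \emph{coverage depth}, is therefore a basic cost of retrieval.

Bar-Lev \emph{et al.}~\cite{BSGY25} formulated this cost as a question about linear codes. The strands are the columns of a generator matrix $\bG\in\Fq^{k\times n}$, columns are drawn with replacement, and decoding succeeds when the drawn columns span $\Fq^k$. They showed that MDS codes are optimal. Long MDS codes of constant rate need large fields, whereas schemes such as DNA Fountain \cite{EZ17} combine strands by XOR alone. It is thus natural to ask how many reads are lost by keeping the field fixed.

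\subsection{Related Work}

For one container the loss is bounded. Wang and Yaakobi~\cite{WY26} proved that at constant rate there are codes over any fixed field within an additive constant of the MDS value. Gross \emph{et al.}~\cite{GGBYR26} sharpened the constant and proved the optimality of several classical codes whose coverage depth had been computed in~\cite{BRY26}.

Levy \emph{et al.}~\cite{LCYK26} considered storage in several containers and studied the repair of a failed one. Kong, Elishco, Wang, and Duman~\cite{KEWD26} introduced the model used here, in which every round takes one read from each container and the whole message has to be recovered. They observed that distribution can remove the overhead entirely. A \emph{one-round-perfect} layout has $k$ containers and always decodes after $k$ reads. Every $k$-partition of an MDS code has this property, and so does a certain staircase partition of an arbitrary code. They asked which codes have balanced one-round-perfect layouts, how many reads are needed when there is none, and what the optimum is over small fields.

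One-round-perfect layouts also occur in matroid theory, as rank-preserving reductions to partition matroids. B\'erczi and Schwarcz~\cite{BS21}, building on a theorem of Lucas, proved that over $\mathbb F_2$ all of them are staircases, and that this fails for every non-binary matroid. Abdolazimi \emph{et al.}~\cite{AKKO21} showed that large reductions of the complete binary matroid are very unbalanced. These results concern partitions in which \emph{every} choice of one column per part is independent. They do not cover larger fields, a small probability of failure, or more than $k$ containers. Nelson and van Zwam~\cite{NvZ15} used the matroid structure theorem of Geelen, Gerards, and Whittle to show that every code over the prime field arises from any asymptotically good family by puncturing and shortening. Those operations, however, need not respect a given partition.

\subsection{Fault-Tolerant Full-Message Recovery}

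A main reason to use several containers is that some may be lost. A staircase layout gives no such protection, since one information symbol appears only in its last container. An MDS layout gives protection, but its field grows with $k$. Over a fixed field one can use a random code with $k+m$ containers. One round then fails with probability at most $q^{-m}$, as for random linear fountain codes \cite{LPC10}. A failure costs a whole further round, so the best choice is $m\approx\log_q k$.

It is not clear that this is the best one can do. The designer chooses both the code and the partition, and only one symbol of each container is read. The staircase uses this freedom to make the failure probability zero over every field. The usual counting argument gives no obstruction either: on average at least $q^{-m}$ codewords vanish on the reads, but the zero codeword already accounts for them. We show that, once a constant fraction of the containers may be lost, this freedom is worth only a constant number of reads.

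\subsection{Main Contributions}

All results concern linear codes over a fixed field $\Fq$ and the noiseless synchronous model of~\cite{KEWD26}.

\begin{itemize}
\item We prove a converse for one round (Theorem~\ref{thm:one-round}). Suppose that every nonzero codeword is nonzero on an expected fraction at least $\delta$ of the reads of a round. With $M=k+m$ containers and $q^m\le cM$, the first round fails with probability at least $cq^{-m}$, where $c=c(q,\delta)>0$.

\item We determine the read cost of fault tolerance (Theorem~\ref{thm:cost}). Every layout that has at most $\alpha k$ strands and survives the loss of fewer than $\delta M$ containers needs $k+\log_q k-O(1)$ reads in expectation. This is tight up to the additive constant if $\alpha>\lceil 3/(1-\delta)\rceil$. Hence the gap between a fixed field and MDS codes, which is bounded for one container, is $\log_q k+O(1)$ here.

\item We show that a code of relative distance at least $\delta$, of any length, needs $k+\log_q k-O(1)$ containers of equal size to guarantee decoding in one round (Corollary~\ref{cor:balanced}). For large $k$ it therefore has no balanced one-round-perfect layout. We also show that if $(\mathbf I\mid\mathbf A)$ generates a long code of rate $1/2$ and linear distance, then a constant fraction of the principal minors of $\mathbf A$ vanish (Corollary~\ref{cor:minors}).
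\end{itemize}

The lower bounds are asymptotic. Their proof uses the regularity lemma and gives no useful numerical value for $c$.

\subsection{Organization}

Section~\ref{sec:setting} describes the model, states the results, and derives all of them from Theorem~\ref{thm:one-round}. That theorem is proved in the next three sections. Section~\ref{sec:syndromes} finds additive structure in the syndromes of the first round, Section~\ref{sec:relations} constructs a family of low-weight words with unpredictable second reads, and Section~\ref{sec:proof} turns this family into decoding failures. Section~\ref{sec:conclusion} lists open problems. One combinatorial lemma is proved in the appendix.

\section{Problem Setting and General Results}\label{sec:setting}

\subsection{The Fault-Tolerant Coverage-Depth Problem}

Let $q$ be a power of a prime $p$. A \emph{layout} $(\bG,\cP)$ consists of a rank-$k$ matrix $\bG\in\Fq^{k\times n}$ without zero columns and a partition $\cP=(P_1,\dots,P_M)$ of $[n]$ into nonempty \emph{containers}. We write $\cC$ for the code generated by $\bG$, and $n_i\triangleq|P_i|$. The layout is \emph{balanced} if all $n_i$ are equal.

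In every round one uniformly random column is drawn from each container, and all draws are independent. Let $\tau=\tau(\bG,\cP)$ be the first round after which the drawn columns span $\Fq^k$. The expected total number of reads is $M\E[\tau]$. As in~\cite{KEWD26}, a layout is \emph{one-round-decodable} if $\tau=1$ always, and \emph{one-round-perfect} if in addition $M=k$.

\begin{definition}[Resilience and Read Distance]
A layout is \emph{$\delta$-resilient} if every nonzero codeword is nonzero in at least $\delta M$ containers. Equivalently, the message survives the loss of any set of fewer than $\delta M$ containers. The \emph{read distance} of a layout is
\[
\min_{\mathbf 0\ne\bc\in\cC}\ \frac1M\sum_{i=1}^M\frac{\wt(\bc|_{P_i})}{n_i}.
\]
For a balanced layout it equals the relative minimum distance of $\cC$.
\end{definition}

\begin{problem}[Fault-Tolerant Distributed Coverage Depth]
Given $q,k,\delta$ and $\alpha$, minimize $M\E[\tau]$ over all $M$ and all $\delta$-resilient layouts over $\Fq$ of dimension $k$ and length $n\le\alpha k$.
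\end{problem}

\subsection{The One-Round Bound and the Optimal Read Cost}

\begin{theorem}\label{thm:one-round}
For every prime power $q$ and every $\delta\in(0,1)$ there is $c=c(q,\delta)>0$ with the following property. If a layout over $\Fq$ has read distance at least $\delta$ and $M=k+m$ containers, where $m\ge0$ and $q^m\le cM$, then
\[
\Pr(\tau>1)\ge c\,q^{-m}.
\]
\end{theorem}

\begin{theorem}\label{thm:cost}
Fix a prime power $q$, $\delta\in(0,1)$ and $\alpha\ge1$.
\begin{enumerate}
\item[(i)] There is $C=C(q,\delta,\alpha)$ such that every $\delta$-resilient layout over $\Fq$ with $n\le\alpha k$ satisfies
\[
M\E[\tau]\ge k+\log_q k-C.
\]
\item[(ii)] If $\alpha>\lceil3/(1-\delta)\rceil$, then for all sufficiently large $k$ some balanced $\delta$-resilient layout over $\Fq$ with $n\le\alpha k$ satisfies
\[
M\E[\tau]\le k+\log_q k+3.
\]
\end{enumerate}
\end{theorem}

To derive Theorem~\ref{thm:cost} from Theorem~\ref{thm:one-round}, we treat the ranges $M\ge k$ and $M<k$ separately.

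\begin{lemma}\label{lem:many}
A layout with $M\ge k$ and read distance at least $\delta$ satisfies $M\E[\tau]\ge k+\log_q(ck)$, where $c=c(q,\delta)$.
\end{lemma}

\begin{IEEEproof}
Let $m=M-k$. If $q^m>cM$, then already $M>k+\log_q(ck)$. Otherwise Theorem~\ref{thm:one-round} gives $M\E[\tau]\ge k+m+ckq^{-m}$, and we apply $x\ge\log_q x$ to the last term.
\end{IEEEproof}

\begin{lemma}\label{lem:few}
A layout with $M<k$ satisfies $M\E[\tau]\ge k+k^2/(4n)$.
\end{lemma}

\begin{IEEEproof}
Let $D_i(j)$ be the number of distinct strands drawn from container $i$ in the first $j$ rounds, and put $d_i=D_i(\tau)$. Then $\sum_i d_i\ge k$. The event $\tau>j$ depends only on the first $j$ rounds, so the expected number of repeated reads is
\[
\E\Bigl[\sum_{i=1}^M\frac1{n_i}\sum_{j=1}^{\tau-1}D_i(j)\Bigr].
\]
We have $\tau\ge2$ and $D_i(1)=1$, and $D_i$ grows by at most one per round. The inner sum is therefore at least $\max\{1,\binom{d_i}{2}\}\ge d_i^2/4$. Finally, $\sum_i d_i^2/n_i\ge k^2/n$ by the Cauchy--Schwarz inequality.
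\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cost}]
(i) For $M<k$, Lemma~\ref{lem:few} gives $M\E[\tau]\ge k+k/(4\alpha)$, which suffices. For $M\ge k$, at most $\delta M/2$ containers hold more than $2\alpha/\delta$ strands. Every nonzero codeword is thus nonzero in at least $\delta M/2$ containers of size at most $2\alpha/\delta$. The read distance is at least $\delta^2/(4\alpha)$, and Lemma~\ref{lem:many} applies.

(ii) Take $M=k+\lceil\log_q k\rceil$ containers of size $s=\lceil3/(1-\delta)\rceil$, so that $n=sM\le\alpha k$ for large $k$. Choose $\bG$ uniformly at random. The probability that some nonzero message is encoded to zero in more than $(1-\delta)M$ containers is at most $q^k2^Mq^{-3M}$. Hence, with probability $1-o(1)$, the matrix has rank $k$, has no zero column, and gives a $\delta$-resilient layout. Call this event $\cA$.

Over the choice of $\bG$ and of the draws, a union bound over messages gives
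\[
\Pr(\tau>1)\le q^{k-M}\le\frac1k,\qquad
\Pr(\tau>2)\le q^{k-M}\Bigl(\frac1s+\frac{1-1/s}{q}\Bigr)^M\le\Bigl(\frac34\Bigr)^M .
\]
Seeing all strands takes at most $ns$ rounds in expectation. Thus $\E[(\tau-1)\one_\cA]\le 1/k+ns(3/4)^M$, and some $\bG$ in $\cA$ has $\E[\tau]\le1+(1+o(1))/k$. For this matrix, $M\E[\tau]\le k+\log_qk+2+o(1)$.
\end{IEEEproof}

\begin{remark}
Examples from~\cite{KEWD26} show that no hypothesis of Theorem~\ref{thm:cost}(i) can be dropped. Without resilience, a staircase layout uses $k$ reads. If $q\ge2k$, a $[2k,k]$ MDS code in $k$ containers of size two is $\frac12$-resilient and uses $k$ reads. Without a bound on $n$, the simplex code in a single container is trivially $\delta$-resilient and uses fewer than $k+2$ reads in expectation.
\end{remark}

\subsection{Consequences for Balanced Layouts}

\begin{corollary}\label{cor:balanced}
Let $\cC$ be an $[n,k]_q$ code of minimum distance at least $\delta n$, and let $c=c(q,\delta)$. Every balanced layout of $\cC$ with $M\ge k$ uses at least $k+\log_q(ck)$ reads in expectation. A balanced one-round-decodable layout of $\cC$ has $M\ge k+\log_q(ck)$. In particular, if $k>1/c$, then $\cC$ has no balanced one-round-perfect layout.
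\end{corollary}

\begin{IEEEproof}
Apply Lemma~\ref{lem:many}. A one-round-decodable layout has $M\ge k$ and $M\E[\tau]=M$.
\end{IEEEproof}

There is no assumption on the rate here, so the corollary includes the simplex and first-order Reed--Muller codes.

\begin{corollary}\label{cor:minors}
Let $\mathbf A\in\Fq^{k\times k}$, and suppose that $(\mathbf I\mid\mathbf A)$ generates a code of relative distance at least $\delta$. If $k\ge1/c$, where $c=c(q,\delta)$, then at least $c\,2^k$ principal minors of $\mathbf A$ are zero.
\end{corollary}

\begin{IEEEproof}
Let container $i$ hold the $i$-th columns of $\mathbf I$ and $\mathbf A$. The determinant of the first round is a uniformly random principal minor of $\mathbf A$. Apply Theorem~\ref{thm:one-round} with $m=0$.
\end{IEEEproof}

\section{Syndromes of the First Round}\label{sec:syndromes}

The proof of Theorem~\ref{thm:one-round} starts from a standard symmetrization. We draw two reads from each container. Exchanging them in any set of containers does not change their distribution. The first reads define a code with only $q^m$ syndromes, and this code has many words of low weight. If such a word is zero on the second reads throughout its support, then exchanging the reads on its support produces a decoding failure. We will find enough words of this kind.

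Throughout Sections~\ref{sec:syndromes}--\ref{sec:proof} we assume that Theorem~\ref{thm:one-round} is false for some $q$ and $\delta$. There is then a sequence of layouts of read distance at least $\delta$ for which, with $f\triangleq\Pr(\tau>1)$,
\begin{equation}\label{eq:assume}
q^m=o(M),\qquad f=o(q^{-m}).
\end{equation}
A \emph{constant} is a quantity that does not vary along this sequence. All estimates are asserted for its sufficiently late members. Once the constants are fixed, the $o(1)$ terms are uniform in all other choices.

\subsection{States and Exchanges}

A \emph{state} $\omega$ records two independent reads from each container. For $S\subseteq[M]$, let $\omega^S$ be obtained by exchanging the two reads in every container of $S$. For fixed $S$, the states $\omega^S$ and $\omega$ have the same distribution. We abbreviate $\omega^{\{\ell\}}$ to $\omega^\ell$.

For $\bc\in\cC$, let $x_\omega(\bc),y_\omega(\bc)\in\Fq^M$ be its values on the first and on the second reads. The state is \emph{spanning} if $x_\omega$ is injective, which has probability $1-f$. For every state, the \emph{syndrome map} is the quotient map
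\[
h=h_\omega:\Fq^M\to\Fq^M/x_\omega(\cC).
\]
If $\omega$ is spanning, there are $q^m$ syndromes, and each $x\in\ker h$ equals $x_\omega(\bc_x)$ for a unique codeword $\bc_x$. We then write $y_x\triangleq y_\omega(\bc_x)$.

An \emph{atom} is a vector $v\in\Fq^M$ of weight one. Its \emph{position} $\ell(v)$ is the index of its nonzero entry. For $y\in\Fq^M$ we write $y(v)$ for the entry $y(\ell(v))$. Let $\mu$ be the uniform distribution on atoms, and put
\[
\lambda=\lambda(\omega)\triangleq\mu^2\{(u,u'):h(u)=h(u')\}.
\]
For a set $W$ of atoms, $\Gamma(W)=\Gamma_\omega(W)$ denotes the \emph{additive} group generated by $h(W)$.

The \emph{mass} of a set $\cG$ of states is $\E[\lambda(\omega)\one_\cG]$. Let $\Lambda$ be the mass of the set of spanning states. A spanning state has $\lambda\ge q^{-m}$, so \eqref{eq:assume} gives
\begin{equation}\label{eq:small}
f=o(\Lambda),\qquad 1/M=o(\Lambda),\qquad 1/M=o(\lambda(\omega))\ \text{ for spanning }\omega.
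\end{equation}

A state is \emph{good} if it is spanning and
\begin{equation}\label{eq:good}
\wt(y_x)\ge\delta M/2\qquad\text{for all }x\in\ker h\text{ with }0<\wt(x)\le\sqrt M.
\end{equation}
Given spanning first reads, $y_x$ has independent entries and expected weight at least $\delta M$. By the Chernoff bound, a state is spanning but not good with probability at most $(qM)^{\sqrt M}e^{-\delta M/8}$. Hence a state fails to be good with probability $o(\Lambda)$.

\begin{lemma}\label{lem:basic}
The following hold for every state and every set $W$ of atoms.
\begin{enumerate}
\item[(i)] For every syndrome $b$ and either sign, $\mu^2\{(u,u'):h(u\pm u')=b\}\le\lambda$.
\item[(ii)] For even $t$, the tuples in $W^t$ with $h(v_1-v_2+\dots-v_t)=0$ have $\mu^t$-measure at least $\mu(W)^t/|\Gamma(W)|$. In particular, $|\Gamma(W)|\ge\mu(W)^2/\lambda$.
\item[(iii)] For $S\subseteq[M]$, we have $\lambda(\omega^S)\le q^{|S|}\lambda(\omega)$ and $|\Gamma_{\omega^S}(W)|\le q^{|S|}|\Gamma_\omega(W)|$.
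\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part (i) is the Cauchy--Schwarz inequality. For (ii), compare the sum of the odd entries with the sum of the even entries. Their syndromes are i.i.d.\ in $\Gamma(W)$, so they agree with probability at least $1/|\Gamma(W)|$.

For (iii), delete the coordinates in $S$. This maps the syndrome spaces of $\omega$ and $\omega^S$ onto a common quotient, with kernels of size at most $q^{|S|}$, and each vector of $\Fq^M$ has the same image by both routes. Passing to the quotient multiplies a collision probability by a factor in $[1,q^{|S|}]$, and divides the order of a subgroup by a factor in the same interval.
\end{IEEEproof}

\subsection{Tight Sets of Atoms}

A set $W$ of atoms is \emph{$K$-tight} in $\omega$ if $|\Gamma_\omega(W)|\le K/\lambda(\omega)$. It is \emph{closed} if it contains every atom whose syndrome lies in $\Gamma_\omega(W)$. By Lemma~\ref{lem:basic}(iii), a set that is $K$-tight in $\omega$ is $q^2K$-tight in $\omega^\ell$.

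To find tight sets, we use the following combination of the Balog--Szemer\'edi theorem and Ruzsa's theorem on sets of small doubling in groups of bounded exponent.

\begin{theorem}[\cite{BS94,Ruzsa99}]\label{thm:bsr}
For every prime $p$ and $\varepsilon>0$ there is $K$ with the following property. Let $Z$ be a nonempty finite subset of an $\mathbb F_p$-vector space in which $b_1+b_2=b_3$ has at least $\varepsilon|Z|^2$ solutions with $b_1,b_2,b_3\in Z$. Then some subgroup of order at most $K|Z|$ contains at least $|Z|/K$ elements of $Z$.
\end{theorem}

The passage from a distribution to a set in the next proof is the familiar one from the flattening lemma of Bourgain and Gamburd~\cite{BG08}.

\begin{lemma}\label{lem:start}
There are a constant $K_0\ge1$ and a set $\cG_0$ of good states, of mass at least $\Lambda/K_0$, such that every $\omega\in\cG_0$ has a $K_0$-tight set of measure at least $1/K_0$.
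\end{lemma}

\begin{IEEEproof}
Let $T(\omega)=\mu^3\{(u,u',w):h(u-u'+w)=0\}$. By Lemma~\ref{lem:basic}(i), $T\le\lambda$.

Let $\omega$ be good, and choose atoms $u,u'$ and a container $\ell$ uniformly. By \eqref{eq:good}, with probability at least $(\lambda-1/M)(\delta/2-2/M)\ge\delta\lambda/3$ we have $h(u)=h(u')$, $\ell\notin\{\ell(u),\ell(u')\}$ and $y_{u-u'}(\ell)\ne0$. In that case let $w$ be the atom with entry $y_{u-u'}(\ell)$ at $\ell$. Then $u-u'+w$ has zero syndrome in $\omega^\ell$. The map $(\omega,u,u',\ell)\mapsto(\omega^\ell,u,u',w)$ is injective and divides probabilities by $q-1$. Hence $\E[T]\ge\delta\Lambda/(4q)$. With $\varepsilon=\delta/(10q)$, it follows that the good states with $T\ge\varepsilon\lambda$ have mass at least $\varepsilon\Lambda$.

Fix such a state. Let $\pi$ be the distribution of $h(u)$, put $D=(12/\varepsilon)^2$, and let $Z=\{b:\lambda/D\le\pi(b)\le D\lambda\}$. The syndromes with $\pi(b)>D\lambda$ have total probability at most $1/D$. Triples with such a syndrome in a given place therefore contribute at most $\lambda/D$ to $T$. The syndromes with $\pi(b)<\lambda/D$ satisfy $\sum\pi(b)^2\le\lambda/D$, so by the Cauchy--Schwarz inequality they contribute at most $\lambda/\sqrt D$ in a given place. Triples with all three syndromes in $Z$ thus contribute at least $\varepsilon\lambda/2$.

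Consequently $b_1+b_2=b_3$ has at least $\varepsilon/(2D^3\lambda^2)$ solutions in $Z$. Since $|Z|\le D/\lambda$, this is a constant fraction of $|Z|^2$, and $|Z|=\Theta(1/\lambda)$. Theorem~\ref{thm:bsr} gives a subgroup of order $O(1/\lambda)$ and of $\pi$-probability $\Omega(1)$. The atoms with syndrome in this subgroup form the required set.
\end{IEEEproof}

\begin{lemma}\label{lem:sat}
Let $K\ge1$ and $\sigma(K)\triangleq K^{3K+1}$. Every $K$-tight set $W$ lies in a closed $\sigma(K)$-tight set $W^+$ with the following property: if $V$ is $K$-tight and $\mu(V\cap W)\ge1/K$, then $\mu(V\setminus W^+)\le1/K$.
\end{lemma}

We call such a set $W^+$ a \emph{$K$-saturation} of $W$.

\begin{IEEEproof}
Start from $W$, and add a set $V$ that violates the property as long as there is one. There are at most $K$ steps. Each multiplies the order of the generated group by at most $|\Gamma(V)|/|\Gamma(V\cap W)|$, which is at most $K^3$ by Lemma~\ref{lem:basic}(ii). At the end, add all atoms whose syndrome lies in the generated group.
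\end{IEEEproof}

\subsection{Confining the Second Reads}

Put $B\triangleq\max\{2K_0,16q/\delta\}$. An atom $u$ is \emph{ordinary} if $\mu\{u':h(u')=h(u)\}\le B\lambda$. By Markov's inequality, the other atoms have measure at most $1/B$. A \emph{twin pair} is an ordered pair of ordinary atoms, possibly equal, with the same syndrome. The twin pairs with an entry in a given set $V$ have $\mu^2$-measure at most $2B\lambda\mu(V)$.

For a spanning state, a set $W$ of atoms and $I\subseteq[M]$, define
\[
\operatorname{leak}_\omega(W,I)\triangleq
\Pr\bigl((u,u')\text{ is a twin pair in }W,\ \ell\notin I,\ y_{u-u'}(\ell)\ne0\bigr),
\]
where the atoms $u,u'$ and the container $\ell$ are uniform and independent. The next lemma says that the second reads of twin pairs in a tight set lie almost entirely on the positions of a saturation.

\begin{lemma}\label{lem:leak}
For all constants $K\ge1$ and $\varepsilon>0$ there is a constant $K'\ge K$ with the following property. Let $\cG$ be a set of spanning states. For each $\omega\in\cG$, let $W_\omega$ be a $K$-tight set of measure at least $1/K$, and let $W_\omega^+$ be a $K'$-saturation of it. Then
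\[
\E\bigl[\one_\cG\operatorname{leak}_\omega(W_\omega,\ell(W_\omega^+))\bigr]\le\varepsilon\Lambda .
\]
\end{lemma}

\begin{IEEEproof}
Set
\[
\eta=\frac{\varepsilon}{4q},\quad
K''=\max\Bigl\{q^2K,\,2K^2,\,\frac{3qB}{\eta}\Bigr\},\quad
\gamma=\frac{(\eta/(2K^2))^4}{\sigma(K'')},\quad
K'=\max\Bigl\{q^2\sigma(K''),\,\frac{24}{\gamma}\Bigr\},
\]
and suppose that the inequality fails. We show that $f\ge\gamma\eta\Lambda/2$, which contradicts \eqref{eq:small}.

For a state $\omega$ and an atom $w$, put $\omega_w=\omega^{\ell(w)}$. If $\omega_w\in\cG$, denote its two sets by $W_w$ and $W_w^+$. If moreover $\ell(w)\notin\ell(W_w^+)$, let $\Pi(\omega,w)$ consist of the twin pairs $(u,u')$ of $\omega_w$ in $W_w$ for which $y_{u-u'}(w)$, computed in $\omega_w$, is the nonzero entry of $w$. In all other cases let $\Pi(\omega,w)=\varnothing$. Every pair in $\Pi(\omega,w)$ satisfies
\begin{equation}\label{eq:triple}
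h_\omega(u-u'+w)=0,
\end{equation}
so $\mu^2(\Pi(\omega,w))\le\lambda(\omega)$. Exchanges preserve the distribution of states, so the mean of $\mu^2(\Pi(\omega,w))$ over $\omega$ and $w$ is at least $\varepsilon\Lambda/(q-1)\ge4\eta\Lambda$. Define
\[
D_\omega=\{w:\mu^2(\Pi(\omega,w))\ge\eta\lambda(\omega)\}.
\]
The states that are not spanning contribute at most $f\le\eta\Lambda$ to the mean. Among spanning states, the atoms outside $D_\omega$ contribute at most $\eta\Lambda$, and so do the states with $\mu(D_\omega)<\eta$. Hence the spanning states with $\mu(D_\omega)\ge\eta$ have mass at least $\eta\Lambda$. Fix one of them.

We first show that a large part of $D_\omega$ is tight. By the Cauchy--Schwarz inequality, the mean of $\mu(W_w\cap W_{w'})$ over $w,w'\in D_\omega$ is at least $K^{-2}$. So for some $w_0\in D_\omega$ the set
\[
D'=\{w\in D_\omega:\mu(W_w\cap W_{w_0})\ge1/(2K^2)\}
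\]
has measure at least $\eta/(2K^2)$. All the sets $W_w$ are $q^2K$-tight in $\omega$. Let $V$ be a $K''$-saturation of $W_{w_0}$ in $\omega$. For $w\in D'$ we have $\mu(W_w\setminus V)\le1/K''$. The pairs of $\Pi(\omega,w)$ with an entry outside $V$ therefore have measure at most $2B\lambda(\omega_w)/K''<\eta\lambda(\omega)$. Some pair of $\Pi(\omega,w)$ thus lies in $V$, and since $V$ is closed, \eqref{eq:triple} gives $w\in V$. This proves $D'\subseteq V$.

For $w\in D'$, the set $V$ is $K'$-tight in $\omega_w$ and meets $W_w$ in measure at least $1/(2K^2)\ge1/K'$. By the definition of a saturation,
\begin{equation}\label{eq:inside}
\mu(D'\setminus W_w^+)\le1/K'\qquad\text{for all }w\in D'.
\end{equation}

Now consider the quadruples in $D'$ for which $x=w_1-w_2+w_3-w_4$ has zero syndrome in $\omega$. By Lemma~\ref{lem:basic}(ii), they have measure at least $\gamma\lambda(\omega)$. By \eqref{eq:inside} and Lemma~\ref{lem:basic}(i), those with $w_j\notin W_{w_i}^+$ for some $i\ne j$ have measure at most $12\lambda(\omega)/K'\le\gamma\lambda(\omega)/2$. Take any other quadruple. Its positions are distinct, because $\ell(w_i)\notin\ell(W_{w_i}^+)$. In particular, $\bc_x\ne\mathbf0$.

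In the state $\omega_{w_i}$, the first reads of $\bc_x$ are obtained from $x$ by replacing the entry at $\ell(w_i)$ with $y_x(w_i)$. If this value were nonzero, an atom at position $\ell(w_i)$ would have its syndrome in the group generated by the syndromes of the other three atoms. It would then belong to the closed set $W_{w_i}^+$, which has no atom at that position. Hence $y_x(w_i)=0$ for all $i$.

It follows that $\bc_x$ vanishes on all first reads of $\omega^S$, where $S$ is the set of the four positions. For four uniform atoms chosen independently of $\omega$, the state $\omega^S$ has the same distribution as $\omega$. Therefore $f\ge(\gamma/2)\,\eta\Lambda$.
\end{IEEEproof}

\begin{proposition}\label{prop:structure}
For every function $\varepsilon:[1,\infty)\to(0,\infty)$, after passing to a subsequence, there are a constant $K\ge1$ and a set $\cG$ of good states of mass $\Omega(\Lambda)$ with the following property. Each $\omega\in\cG$ has a $K$-tight set $W$ of ordinary atoms and a set $I\subseteq[M]$ such that
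\[
\mu(W)\ge1/K,\qquad |I\setminus\ell(W)|\le\delta M/8,\qquad \operatorname{leak}_\omega(W,I)\le\varepsilon(K)\lambda(\omega).
\]
\end{proposition}

\begin{IEEEproof}
Let $j_0=\lceil16q/\delta\rceil$ and $K_1=2K_0$. For $\omega\in\cG_0$, let $W_1$ be the set from Lemma~\ref{lem:start}. Suppose that the $K_j$-tight sets $W_j$ have been defined. Take $K'$ from Lemma~\ref{lem:leak} with parameters $K_j$ and $\varepsilon(K_j)/(2j_0K_0)$, let $W_{j+1}$ be a $K'$-saturation of $W_j$, and put $K_{j+1}=\sigma(K')$.

By Lemma~\ref{lem:leak} and Markov's inequality, a subset of $\cG_0$ of mass at least $\Lambda/(2K_0)$ satisfies $\operatorname{leak}_\omega(W_j,\ell(W_{j+1}))\le\varepsilon(K_j)\lambda(\omega)$ for all $j\le j_0$. The sets $W_j$ increase, so each state has some $j\le j_0$ with $\mu(W_{j+1}\setminus W_j)\le1/j_0$. One value of $j$ serves a set $\cG$ of mass at least $\Lambda/(2j_0K_0)$, and along a subsequence this value is fixed.

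Let $K=K_j$, let $W$ consist of the ordinary atoms of $W_j$, and let $I=\ell(W_{j+1})$. Then $\mu(W)\ge1/K_0-1/B\ge1/K$, and $|I\setminus\ell(W)|\le qM(1/j_0+1/B)\le\delta M/8$.
\end{IEEEproof}

\section{Relations with Unpredictable Second Reads}\label{sec:relations}

Let $\beta=1/(4q)$ and $A_0=512/\beta^2$. As functions of $K$, define
\begin{equation}\label{eq:constants}
\begin{gathered}
a=\min\Bigl\{\frac1K,\frac{\delta}{4q}\Bigr\},\qquad K_*=\frac K{a^2},\qquad A=\frac{10A_0}{a\beta},\qquad g=\lceil A\ln q\rceil+1,\\
\theta=\frac{\delta}{64K_*^{\,g}},\qquad \varepsilon(K)=\frac{\delta}{64gK_*}.
\end{gathered}
\end{equation}
Apply Proposition~\ref{prop:structure} with this function $\varepsilon$. This fixes $K$ and all the constants in \eqref{eq:constants}. In the present section we work in one state $\omega\in\cG$, with its sets $W$ and $I$.

A random variable is \emph{$\theta$-predictable} from another one if it differs from some function of the latter with probability at most $\theta$.

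\subsection{Removing the Predictable Containers}

Let $U\subseteq W$ with $\mu(U)\ge a$. By Lemma~\ref{lem:basic}(ii), the twin pairs in $U$ have measure between $\lambda/K_*$ and $\lambda$. Let $\cR(U)$ be the set of $g$-tuples $\rho=((u_j,u_j'))_{j\le g}$ of twin pairs in $U$. Then
\begin{equation}\label{eq:probes}
|\cR(U)|\ge K_*^{-g}|\cR(W)|,\qquad |\cR(U)|\ge|U|^g\ge(aM)^g .
\end{equation}
Write $\bar\rho=\sum_j(u_j-u_j')\in\ker h$. Let $Y_U$ denote the random vector $y_{\bar\rho}$ for uniform $\rho\in\cR(U)$.

\begin{lemma}\label{lem:peel}
There is $U\subseteq W$ with $\mu(U)\ge a$ such that, for every $J\subseteq[M]$,
\begin{equation}\label{eq:evasive}
\mu\{v\in U: Y_U(v)\text{ is $\theta$-predictable from }Y_U|_J\}\le\frac{|J|}{A\ln M}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Start with $U=W$ and $J_0=\varnothing$. While \eqref{eq:evasive} fails for some $J$, add $J$ to $J_0$ and remove from $U$ the atoms counted in \eqref{eq:evasive}. Each step removes at least one atom. The total removed measure is at most one, so $|J_0|\le A\ln M$ throughout. It suffices to show that a step preserves the condition $\mu(U)\ge a$.

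Let $U$ be the set before a step, and let $U^-$ and $J_0$ be the sets after it. Choose $\rho\in\cR(U)$ uniformly. Choose $\rho'$ uniformly among the members of $\cR(U)$ for which $y_{\bar\rho'}$ agrees with $y_{\bar\rho}$ on $J_0$. Then $\rho'$ is also uniform on $\cR(U)$. Put $z=\bar\rho-\bar\rho'$.

We claim that $z\ne0$ with probability $1-o(1)$. The two entries of a uniform twin pair in $U$ have the same position with probability at most $K_*/(\lambda M)=o(1)$. Either entry has any given position with probability at most $BK_*/M$. So the $2g$ atoms of $\rho$ have distinct positions with probability $1-o(1)$. In that case at most $(2g)!$ tuples $\rho'$ satisfy $\bar\rho'=\bar\rho$. The values on $J_0$ split $\cR(U)$ into at most $q^{|J_0|}\le M^{g-1}$ classes. Hence $\rho'$ is one of these tuples with probability at most $(2g)!\,M^{g-1}/|\cR(U)|$, which is $o(1)$ by \eqref{eq:probes}. This proves the claim.

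Let $v$ be an atom removed in this or an earlier step. By \eqref{eq:probes}, $Y_U(v)$ is $\theta K_*^g$-predictable from $Y_U|_{J_0}$. Thus $\Pr(y_z(v)\ne0)\le2\theta K_*^g=\delta/32$. Also, $z$ is a signed sum of $2g$ differences of twin pairs, each pair being uniform in $U$. The expected number of $\ell\notin I$ with $y_z(\ell)\ne0$ is therefore at most $2gK_*\varepsilon(K)M=\delta M/32$.

By Markov's inequality, some outcome has $z\ne0$ and at most $\delta M/8$ nonzero entries of $y_z$ that lie outside $I$ or at positions of removed atoms. At most $\delta M/8$ further entries lie in $I\setminus\ell(W)$. Since $\wt(z)\le4g$, \eqref{eq:good} gives $\wt(y_z)\ge\delta M/2$. Hence $|\ell(U^-)|\ge\delta M/4$, and $\mu(U^-)\ge\delta/(4q)\ge a$.
\end{IEEEproof}

From now on $U$ is the set from Lemma~\ref{lem:peel}. We write $Y=Y_U$ and $\Gamma=\Gamma(U)$, and we let $\nu$ be the uniform distribution on $U$.

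\subsection{Fourier Estimates for Relations}

Let $t\ge4$ be an even constant. For $X=(v_1,\dots,v_t)\in U^t$, put $\bar X=v_1-v_2+\dots-v_t$. We call $X$ a \emph{relation} if $h(\bar X)=0$, and denote the set of relations by $\cX$. For $F:U\to\mathbb C$, let
\[
\|F\|\triangleq\max_\chi\bigl|\E_{v\sim\nu}[F(v)\chi(h(v))]\bigr|,
\]
where $\chi$ ranges over the characters of $\Gamma$.

\begin{lemma}\label{lem:relations}
Let $X=(v_1,\dots,v_t)$ be uniform on $\cX$.
\begin{enumerate}
\item[(i)] The joint distribution of any $t-2$ entries of $X$ is pointwise at most $K_*\nu^{t-2}$.
\item[(ii)] If $|F_s|\le1$ for all $s$, then $\bigl|\E\prod_{s=1}^tF_s(v_s)\bigr|\le K_*\prod_{s=3}^t\|F_s\|$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Under $\nu$, the collision probability of $h$ is at most $\lambda/a^2\le K_*/|\Gamma|$. By Lemma~\ref{lem:basic}(ii), $\nu^t(\cX)\ge1/|\Gamma|$. Given $t-2$ entries, two independent samples from $\nu$ complete them to a relation with probability at most the collision probability. This gives (i). For (ii), write
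\[
\E_{\nu^t}\Bigl[\one_\cX\prod_sF_s(v_s)\Bigr]=\frac1{|\Gamma|}\sum_\chi\prod_s\E_\nu\bigl[F_s(v)\,\chi((-1)^{s-1}h(v))\bigr].
\]
By Parseval's identity, $\sum_\chi|\E_\nu[F_s(v)\chi(h(v))]|^2\le K_*$. Bound the factors with $s\ge3$ by $\|F_s\|$, apply the Cauchy--Schwarz inequality to the other two, and divide by $\nu^t(\cX)$.
\end{IEEEproof}

\begin{lemma}\label{lem:rows}
For every constant $\theta'>0$ there is a constant $t_0$ such that the following holds for even $t\ge t_0$. If a linear functional $\Xi$ on $\Fq^M$ satisfies $\Pr(\Xi(Y)\ne0)\ge\theta'$, then $\Pr_{X\in\cX}(\Xi(y_{\bar X})\ne0)\ge1/4$.
\end{lemma}

\begin{IEEEproof}
Extend $x\mapsto\Xi(y_x)$ from $\ker h$ to a linear functional $e$ on $\Fq^M$. A uniform twin pair in $U$ has $e(u)\ne e(u')$ with probability at least $\theta'/g$. Two distinct elements of $\Fq$ are separated by at least half of the additive characters. So for some character $\psi$, the function $F=\psi\circ e$ has $F(u)\ne F(u')$ with probability at least $\theta'/(2g)$.

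For $b\in h(U)$, let $\nu_b$ be the $\nu$-measure of the fiber $U\cap h^{-1}(b)$. Let $F_b$ be the mean of $F$ on this fiber, and let $r_b$ be the probability that $F$ differs at two independent points of it. Then
\[
\sum_b\nu_b^2r_b\ge\frac{\theta'}{2g}\sum_b\nu_b^2\ge\frac{\theta'\lambda}{2gK}.
\]
The atoms of $U$ are ordinary, so $\nu_b\le B\lambda/a$. Therefore $\sum_b\nu_br_b\ge a\theta'/(2gKB)$. Distinct $p$-th roots of unity are at distance at least $4/p$, which gives $1-|F_b|\ge(1-|F_b|^2)/2\ge4r_b/p^2$. Consequently
\[
\|F\|\le\sum_b\nu_b|F_b|\le1-\frac{2a\theta'}{p^2gKB}.
\]
Apply Lemma~\ref{lem:relations}(ii) with $F$ and its complex conjugate in alternation. For large $t$ we get $|\E\,\psi(e(\bar X))|\le K_*\|F\|^{t-2}\le1/2$. The left side is at least $1-2\Pr(e(\bar X)\ne0)$.
\end{IEEEproof}

The entries of a relation are dependent, so \eqref{eq:evasive} does not apply to all of them at once. The next lemma will let us handle this dependence.

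\begin{lemma}\label{lem:uniform}
Let $J\subseteq[M]$ have size bounded by a constant, and let $R$ be a constant positive integer. Let $(Y_r,Y_r')$, $r\in[R]$, be independent pairs, each consisting of two copies of $Y$ that agree on $J$ and are conditionally independent given their values on $J$. Let $z_1,\dots,z_R\in\Fq$ be uniform and independent of everything else, and put $Z=\sum_rz_r(Y_r-Y_r')$. With probability at least
\[
1-\frac{4q}\beta(1-\theta)^{R/2}-o(1),
\]
the function $v\mapsto\psi(Z(v))$ has norm at most $\beta$ for every nontrivial additive character $\psi$ of $\Fq$.
\end{lemma}

\begin{IEEEproof}
Fix $\psi$. Let $n_0=\lceil A_0\ln M\rceil$, draw $w_1,\dots,w_{n_0}$ independently from $\nu$, and put $J_j=J\cup\{\ell(w_i):i<j\}$. Call $j$ \emph{stale} if $Y(w_j)$ is $\theta$-predictable from $Y|_{J_j}$. By \eqref{eq:evasive}, given the earlier samples, this has probability at most $(|J|+n_0)/(aA\ln M)\le\beta/8$. So with probability $1-o(1)$ at most $\beta n_0/4$ indices are stale.

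Condition on the samples. Let $\cF_j$ be generated by all $z_r$, all $Y_r'$ and all $Y_r|_{J_j}$. Put $\zeta_j=\E[\psi(Z(w_j))\mid\cF_j]$. By conditional independence,
\[
|\zeta_j|=\prod_{r=1}^R\bigl|\E\bigl[\psi(z_rY_r(w_j))\bigm| z_r,\,Y_r|_{J_j}\bigr]\bigr|.
\]
The factors are independent. Averaging over $z_r$ shows that the mean square of each factor is the expected collision probability of $Y(w_j)$ given $Y|_{J_j}$. This is at most the success probability of the best predictor. Hence $\E|\zeta_j|\le(1-\theta)^{R/2}$ if $j$ is not stale. By Markov's inequality, the sum of $|\zeta_j|$ over these $j$ is at most $\beta n_0/4$, except with probability $(4/\beta)(1-\theta)^{R/2}$.

For a character $\chi$ of $\Gamma$, the terms $\chi(h(w_j))(\psi(Z(w_j))-\zeta_j)$ are martingale differences of modulus at most $2$. By Azuma's inequality, their sum exceeds $\beta n_0/4$ in modulus with probability at most $4e^{-\beta^2n_0/256}\le4M^{-2}$. There are $|\Gamma|\le q^m\le M$ characters. Altogether, except with probability $(4/\beta)(1-\theta)^{R/2}+o(1)$,
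\begin{equation}\label{eq:empirical}
\Bigl|\frac1{n_0}\sum_{j=1}^{n_0}\psi(Z(w_j))\chi(h(w_j))\Bigr|\le\frac{3\beta}4\qquad\text{for all }\chi .
\end{equation}
On the other hand, the samples are independent of $Z$. If $\|\psi\circ Z\|>\beta$, then by Chebyshev's inequality the maximizing character violates \eqref{eq:empirical} with conditional probability $1-o(1)$. A union bound over $\psi$ completes the proof.
\end{IEEEproof}

\subsection{Separation of Relations}

\begin{lemma}\label{lem:columns}
There are constants $\theta'>0$ and $C_1$, independent of $t$, with the following property. Let $J\subseteq[M]$ have size bounded by a constant. For all but a fraction $C_12^{-t}+o(1)$ of the relations $(v_1,\dots,v_t)$, no sum $\sum_s\xi_sY(v_s)$ with $0\ne\xi\in\Fq^t$ is $\theta'$-predictable from $Y|_J$.
\end{lemma}

\begin{IEEEproof}
Choose an integer $R_0$ with $(1-\theta)^{R_0/2}\le\beta$. Choose $\theta'\in(0,\theta]$ with $(1-\theta')^{2R_0}\ge1/2$. We bound the fraction separately for each $\xi$.

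Suppose that $\wt(\xi)\le t-2$, and let $s$ be in the support of $\xi$. If the sum is $\theta'$-predictable, then $Y(v_s)$ is $\theta$-predictable from the values of $Y$ on $J$ and at the other entries indexed by the support. By Lemma~\ref{lem:relations}(i) and \eqref{eq:evasive}, this has probability at most $K_*(|J|+t)/(aA\ln M)=o(1)$.

Suppose that $\wt(\xi)\ge t-1$. Use the variables of Lemma~\ref{lem:uniform} with $R=R_0t$. For a relation $X=(v_1,\dots,v_t)$, let
\[
\kappa(X)=\Pr\Bigl(\sum_s\xi_sY_1(v_s)=\sum_s\xi_sY_1'(v_s)\Bigr).
\]
If the sum is $\theta'$-predictable, then $\kappa(X)\ge(1-\theta')^2$ by Jensen's inequality, and so $\kappa(X)^R\ge2^{-t}$. For a nontrivial additive character $\psi$, averaging over the $z_r$ gives
\[
\kappa(X)^R=\E_Z\prod_{s=1}^t\psi(\xi_sZ(v_s)).
\]
At least $t-3$ indices $s\ge3$ have $\xi_s\ne0$. Lemmas~\ref{lem:relations}(ii) and~\ref{lem:uniform} therefore give
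\[
\E_X[\kappa(X)^R]\le\frac{4q}{\beta}\beta^t+K_*\beta^{t-3}+o(1)=C_1\beta^t+o(1),
\]
where $C_1=4q/\beta+K_*\beta^{-3}$. By Markov's inequality, the fraction for this $\xi$ is at most $C_1(2\beta)^t+o(1)$. There are at most $q^t$ vectors $\xi$, and $2q\beta=1/2$.
\end{IEEEproof}

\begin{definition}[Separating Map]
Let $\cX$ be a nonempty finite set. A map $\varphi:\cX\times\cX\to\Fq^t$ is \emph{$N$-separating} if, for every $\cX_0\subseteq\cX$ with $|\cX_0|\le N$, at least $99\%$ of the elements $X'\in\cX$ satisfy
\[
\Pr_{X\in\cX}\bigl(\xi\cdot\varphi(X,X')\ne\xi\cdot\varphi(X,X_0)\bigr)\ge\frac14
\qquad\text{for all }X_0\in\cX_0\text{ and }0\ne\xi\in\Fq^t .
\]
\end{definition}

For relations $X$ and $X'=(v_1',\dots,v_t')$, let
\begin{equation}\label{eq:phi}
\varphi(X,X')\triangleq\bigl(y_{\bar X}(v_1'),\dots,y_{\bar X}(v_t')\bigr).
\end{equation}
These are the second reads of the codeword $\bc_{\bar X}$ in the containers of $X'$.

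\begin{proposition}\label{prop:separating}
There is an even constant $t\ge4$ such that, for every constant $N$ and every $\omega\in\cG$, the map \eqref{eq:phi} is $N$-separating.
\end{proposition}

\begin{IEEEproof}
Take $\theta'$ and $C_1$ from Lemma~\ref{lem:columns}, and $t_0$ from Lemma~\ref{lem:rows}. Fix an even $t\ge\max\{4,t_0\}$ with $C_12^{-t}\le1/200$. Given $\cX_0$, let $J$ be the set of all positions occurring in it. At least $99\%$ of the relations $X'$ satisfy the conclusion of Lemma~\ref{lem:columns}. For such an $X'$, for $X_0=(v_1^0,\dots,v_t^0)\in\cX_0$ and for $\xi\ne0$, the functional $\Xi(y)=\sum_s\xi_s(y(v_s')-y(v_s^0))$ has $\Pr(\Xi(Y)\ne0)>\theta'$. Now apply Lemma~\ref{lem:rows}.
\end{IEEEproof}

\section{Proof of the One-Round Bound}\label{sec:proof}

We now combine a bounded number of relations into a codeword that causes a failure. A random tuple of atoms is a relation with probability of order $\lambda$, so $d$ relations together have probability of order only $\lambda^d$. The following notion lets us recover the missing factor $\lambda^{d-1}$ by double counting.

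\begin{definition}[Critical Matrix]
A matrix with $d\ge1$ rows is \emph{critical} if it has rank $d-1$ and has two disjoint sets of columns, each of rank $d-1$.
\end{definition}

\begin{lemma}\label{lem:gadget}
For all $q$ and $t$ there are $N$ and $c_1>0$ with the following property. For every $N$-separating map $\varphi:\cX\times\cX\to\Fq^t$ there are integers $1\le d,d'\le N$ and indices $s_1,\dots,s_{d'}\in[t]$ such that, for independent uniform $X_1,\dots,X_d,X_1',\dots,X_{d'}'\in\cX$, the matrix with rows
\[
\bigl(\varphi(X_i,X_1),\dots,\varphi(X_i,X_d),\ \varphi(X_i,X_1')_{s_1},\dots,\varphi(X_i,X_{d'}')_{s_{d'}}\bigr),\qquad i\in[d],
\]
is critical with probability at least $c_1$.
\end{lemma}

This lemma does not involve the storage model, and it is proved in Appendix~\ref{app:gadget}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:one-round}]
Fix $t$ as in Proposition~\ref{prop:separating}, and apply Lemma~\ref{lem:gadget} in every state of $\cG$. Some pair $(d,d')$ occurs on a set $\cG'\subseteq\cG$ of mass $\Omega(\Lambda)$. Put $e=dt+d'$, and let $S=(\ell_1,\dots,\ell_e)$ consist of independent uniform containers, chosen independently of $\omega$. We also write $S$ for the set of its entries.

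Let $\cA$ be the event that $\omega\in\cG'$, that the entries of $S$ are distinct, and that there are $d$ linearly independent codewords whose first reads vanish outside $S$ and whose second reads on $S$ form a critical $d\times e$ matrix. We estimate $\E[\one_\cA\lambda(\omega)^{1-d}]$ in two ways.

\emph{Lower bound.} Fix $\omega\in\cG'$. In the experiment of Lemma~\ref{lem:gadget}, list the $dt$ entries of $X_1,\dots,X_d$, followed by the $s_j$-th entry of each $X_j'$. By Lemma~\ref{lem:relations}(i), these $e$ atoms have distinct positions with probability $1-o(1)$. In that case the vectors $\bar X_i$ have disjoint nonempty supports, so the codewords $\bc_{\bar X_i}$ are independent. The positions of the list therefore satisfy the conditions of $\cA$ with probability at least $c_1/2$.

By Lemma~\ref{lem:basic}(ii), $\mu^t(\cX)\ge a^t\lambda/K$. Together with Lemma~\ref{lem:relations}(i), this shows that the distribution of the list is at most $(K/(a^t\lambda))^d(K_*/a)^{d'}$ times $\mu^e$. Hence $\Pr(\cA\mid\omega)=\Omega(\lambda(\omega)^d)$, and
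\begin{equation}\label{eq:lower}
\E[\one_\cA\lambda(\omega)^{1-d}]=\Omega(\Lambda).
\end{equation}

\emph{Upper bound.} Put $\omega'=\omega^S$. The pair $(\omega',S)$ has the same distribution as $(\omega,S)$. Suppose that $\cA$ holds with the critical matrix $\Phi$. In $\omega'$, the first reads of the $d$ codewords are the rows of $\Phi$, padded with zeros. The codewords are independent and the rows are not, so $\omega'$ is not spanning. Moreover, if $b_j$ is the syndrome in $\omega'$ of the unit vector at $\ell_j$, then
\begin{equation}\label{eq:system}
\sum_{j=1}^e\Phi_{ij}b_j=0\qquad\text{for all }i\in[d].
\end{equation}

Fix any state $\omega'$ and any critical $\Phi$. Over the choice of $S$, the syndromes $b_j$ are i.i.d.\ with collision probability at most $q^2\lambda(\omega')$. Keep $d-1$ independent rows of $\Phi$. They contain two invertible $(d-1)\times(d-1)$ submatrices on disjoint sets of columns. Condition on the $b_j$ outside these two sets. Then \eqref{eq:system} prescribes the sum of two independent random vectors, each of collision probability at most $(q^2\lambda(\omega'))^{d-1}$. By the Cauchy--Schwarz inequality, \eqref{eq:system} holds with probability at most $(q^2\lambda(\omega'))^{d-1}$. For $d=1$ this bound is trivial.

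There are at most $q^{de}$ matrices $\Phi$. By Lemma~\ref{lem:basic}(iii), $\lambda(\omega)^{1-d}\le q^{e(d-1)}\lambda(\omega')^{1-d}$. Therefore
\begin{equation}\label{eq:upper}
\E[\one_\cA\lambda(\omega)^{1-d}]\le q^{de}\,q^{(e+2)(d-1)}\Pr(\omega'\text{ is not spanning})=O(f).
\end{equation}
Equations \eqref{eq:lower} and \eqref{eq:upper} give $f=\Omega(\Lambda)$, which contradicts \eqref{eq:small}.
\end{IEEEproof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

For linear codes over a fixed field with $O(k)$ stored strands, tolerating the loss of a constant fraction of the containers forces an overhead of at least $\log_qk-O(1)$ reads. Given enough redundancy, a random code with equal containers matches this up to a constant. The staircase layouts reach zero overhead by giving up fault tolerance, and the MDS layouts reach it by letting the field grow. Several questions remain open.

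\begin{enumerate}
\item \emph{Weaker fault tolerance.} How many container failures can a one-round-perfect layout over $\Fq$ tolerate? For $q=2$ it can tolerate none, by~\cite{BS21}. For other fixed $q$ and $n=O(k)$, Theorem~\ref{thm:cost} gives $o(k)$. We do not know whether the number is bounded in terms of $q$.

\item \emph{More containers.} Theorem~\ref{thm:one-round} covers $m\le\log_qk-O(1)$, which is the range that matters for the expected cost. Does an exponential lower bound on the failure probability persist when $m$ is a small multiple of $k$? It would follow that guaranteed one-round decoding at linear read distance needs a linear overhead.

\item \emph{Explicit constants and nonlinear codes.} A proof with a reasonable value of $c(q,\delta)$ would give information at practical lengths. Our argument also uses linearity throughout, and says nothing about nonlinear codes.
\end{enumerate}

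\appendices

\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

The proof combines the regularity lemma with Ramsey's theorem, a pairing familiar from graph property testing~\cite{AFKS00}. We use the many-color regularity lemma in the following form.

\begin{theorem}[Szemer\'edi; see \cite{KS96}]\label{thm:regularity}
For every $\epsilon>0$ and every finite set of colors there is $Q_0$ with the following property. Let the ordered pairs of a set be colored, where the size of the set is a sufficiently large multiple of $Q_0!$. Then the set has a partition into $Q\le Q_0$ equal parts $V_1,\dots,V_Q$ in which all but $\epsilon Q^2$ pairs $(i,j)$ are regular. Here $(i,j)$ is \emph{regular} if $i\ne j$ and, for every color, of density $\pi$ in $V_i\times V_j$, and all $V\subseteq V_i$ and $V'\subseteq V_j$, the number of pairs of that color in $V\times V'$ is within $\epsilon|V_i||V_j|$ of $\pi|V||V'|$.
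\end{theorem}

The version for ordered pairs follows from the usual one. One orders the set, records both colors on each unordered pair, and starts the refinement from a partition into many equal intervals.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gadget}]
Replacing every element of $\cX$ by the same number of copies changes neither the hypothesis nor the conclusion. We may therefore apply Theorem~\ref{thm:regularity}. Give the pair $(X,X')$ the color $(\varphi(X,X'),\varphi(X',X))$, and call the two components its \emph{forward} and \emph{backward} values. Then $(i,j)$ is regular if and only if $(j,i)$ is. The parameter $\epsilon\le10^{-4}$ will be chosen in terms of $q$ and $t$, and we take $N\ge Q_0$.

\medskip\noindent\emph{Step 1: Choosing the parts.}
A color is \emph{popular} for $(i,j)$ if its density in $V_i\times V_j$ is at least $\pi_0\triangleq q^{-2t}/100$. The other colors have total density at most $1/100$. For $\xi\ne0$, we say that $i$ \emph{supplies} $(j,\xi)$ if $(i,j)$ is regular and has two popular colors whose forward values have different inner products with $\xi$. Call $j$ \emph{rich} if $(j,\xi)$ has at least $Q/20$ suppliers for every $\xi\ne0$.

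All but $Q/100$ indices $j$ lie in at most $Q/100$ irregular pairs $(i,j)$. Suppose that such a $j$ is not rich, and let $\xi$ witness this. There is then a function $F:\cX\to\Fq$, constant on each part, with
\[
\Pr_{X\in\cX,\,X'\in V_j}\bigl(\xi\cdot\varphi(X,X')\ne F(X)\bigr)\le\frac1{20}+\frac1{100}+\frac1{100}=0.07 .
\]
The disagreement is at most $0.07$ for some element $X_j^0\in V_j$, and at most $0.14$ for at least half of the elements $X'\in V_j$. For these $X'$, the functions $\xi\cdot\varphi(\cdot,X')$ and $\xi\cdot\varphi(\cdot,X_j^0)$ differ with probability at most $0.21<1/4$. Applying the separating property to the set of all the $X_j^0$ shows that there are at most $2Q/100$ such indices $j$.

Thus at most $3Q/100$ indices are not rich. For rich $j$ and $\xi\ne0$, the pair $(j,\xi)$ has at least $Q/50$ rich suppliers. Fix $r$ with $rq^t(49/50)^{r-1}<1/2$, and require $2r^2\epsilon<1/2$. Choose $r$ rich indices independently at random. With positive probability they are pairwise regular, hence distinct, and for each chosen $j$ and each $\xi\ne0$ some chosen index supplies $(j,\xi)$.

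Fix such a family. As long as some member supplies no pair $(j,\xi)$ with $j$ in the current family, delete that member. This preserves the two properties and leaves a nonempty family. From now on we consider only the parts in this family. Each of them supplies some other one.

For every two parts fix a popular \emph{base color}, consistently with reversal. A \emph{switch} from $V_i$ to $V_j$ replaces the base color of a pair in $V_i\times V_j$ by another popular color. It adds a vector $\Delta$ to the forward value and a vector $\Delta'$ to the backward value. The vectors $\Delta$ of the switches into $V_j$ lie in no hyperplane of $\Fq^t$, because every $(j,\xi)$ has a supplier. For each $j$ we can therefore fix $t$ switches, from parts $V_{i(j,1)},\dots,V_{i(j,t)}$, whose vectors $\Delta_{j,1},\dots,\Delta_{j,t}$ form a basis.

\medskip\noindent\emph{Step 2: Realizing a pattern.}
Let $L=(2t+1)(q-1)p^2$ and $L'=L+r2^{L+2}$. A sequence $X_1,\dots,X_{L'}$ is \emph{homogeneous} of type $(e_<,e_=,e_>)$ if $\varphi(X_a,X_b)$ equals $e_<$, $e_=$ or $e_>$ according as $a<b$, $a=b$ or $a>b$. By Ramsey's theorem, every sequence that is long enough in terms of $q$, $t$ and $L'$ has a homogeneous subsequence of length $L'$. Apply this to independent samples from a part. It follows that each part has a type for which $L'$ independent uniform samples are homogeneous of that type with probability at least some $c_0=c_0(q,t)>0$. Fix these types.

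Draw such a sequence independently from every part. We refer to the places in these sequences as \emph{slots}, and write $X_a$ for the element in slot $a$. Prescribe any popular color for each pair of slots in different parts. There are at most $E\triangleq r^2L'^2$ such pairs. We claim that the sequences are homogeneous of the fixed types and have the prescribed colors with probability at least
\begin{equation}\label{eq:count}
c_0^{\,r}\pi_0^{E}-E\epsilon .
\end{equation}
Indeed, write the probability as the mean of a product of indicators. Replace the indicators of the prescribed colors by their densities, one pair at a time. When all elements except the two ends of that pair are fixed, the other factors form a product of a $[0,1]$-valued function of one end and such a function of the other. By regularity, each replacement changes the mean by at most $\epsilon$. This proves the claim. We choose $\epsilon$ so small that \eqref{eq:count} is positive. It remains to find a suitable prescription.

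\medskip\noindent\emph{Step 3: Producing a linear dependence.}
Call the first $L$ slots of each part \emph{active}, and the others \emph{passive}. Label the active slots of each part by running cyclically through $\Fq^*$, and let $z$ be the vector of all labels. A \emph{class} consists of the active slots of one part that have a given label. It has $(2t+1)p^2>p$ members.

Split the active slots of each part into $2t+1$ consecutive \emph{segments} of length $(q-1)p^2$, indexed modulo $2t+1$. A \emph{packet} consists of the $p$ slots of one segment that lie in a given residue class modulo $(q-1)p$. Every packet lies in one class.

For a vector $w$ indexed by all active slots, the \emph{residual} at a slot $b$ is
\[
\operatorname{res}_w(b)=\sum_{a\text{ active}}w_a\,\varphi(X_a,X_b)\in\Fq^t .
\]
Call $w$ a \emph{class vector} if it is constant on each class. A class vector sums to zero over any $(q-1)p$ consecutive active slots of a part.

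Begin with all pairs in their base colors, and let $w$ be a class vector. The slots of other parts then contribute nothing to $\operatorname{res}_w(b)$, and the residual at a passive slot is zero. At an active slot it is
\[
w_be_=+e_<\sum_{a<b}w_a+e_>\sum_{a>b}w_a ,
\]
where the sums run over the active slots of the same part. This is periodic in $b$ with period $(q-1)p$, so it is constant on packets.

Consider a packet in segment $\iota$ of $V_j$. Write the negative of its base residual for $w=z$ as $\sum_{s=1}^t\gamma_s\Delta_{j,s}$. For each $s$ with $\gamma_s\ne0$, choose a slot $a$ with label $\gamma_s$ in segment $\iota+s$ of $V_{i(j,s)}$. Apply the $s$-th switch to the $p$ pairs from $a$ to the packet. Do this for all packets.

No pair of slots is switched twice. The residues $\pm1,\dots,\pm t$ are distinct modulo $2t+1$, so the segments of the two slots determine both $s$ and which slot lies in the packet.

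For a class vector $w$, one such group of $p$ switches adds $w_a\Delta_{j,s}$ to the residual at every slot of the packet. To the residual at $a$ it adds $p$ equal terms, whose sum is zero. Thus residuals of class vectors remain constant on packets, and $\operatorname{res}_z$ is now zero at every active slot.

\medskip\noindent\emph{Step 4: Making the matrix critical.}
For each part $V_i$, choose a switch from $V_i$ to some part $V_j$ and a coordinate $s$ with $\Delta_s\ne0$. This is possible because $V_i$ supplies another part. Reserve one passive slot of $V_j$ and leave it in base colors. For every $p$-element subset of every class of $V_i$, reserve a further passive slot of $V_j$, and apply the switch to the $p$ pairs from this subset to that slot. For each of these reserved slots $b$, we call $(\varphi(X_a,X_b)_s)_{a\text{ active}}$ a \emph{test column}.

Carry out this construction twice on different slots, for which $L'$ leaves enough room. We obtain two disjoint sets of test columns. The residuals at active slots do not change, and every class vector is orthogonal to all test columns. Conversely, let $w$ be orthogonal to one of the two sets. Passive slots of the same part have equal columns in base colors. By subtraction, $w$ sums to zero on every $p$-element subset of every class. Classes have more than $p$ members, so $w$ is a class vector.

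Among the nonzero class vectors whose residual vanishes on their own support, choose $w$ with inclusion-minimal support $D$. There is such a vector, because $z$ is one. The set $D$ is a union of packets. Let $\Phi$ be the matrix with rows indexed by $a\in D$ whose columns are the $t$ coordinates of $\varphi(X_a,X_b)$ for each $b\in D$, together with all test columns restricted to $D$. Then $w|_D\,\Phi=0$.

For $i=1,2$, take the $i$-th set of test columns together with the columns of the $i$-th slot of each packet in $D$. These two sets of columns are disjoint. Let $w'$ be supported in $D$ and orthogonal to one of them. Then $w'$ is a class vector, so its residual is constant on packets and vanishes on all of $D$. If $w'$ were not a multiple of $w$, a combination of $w$ and $w'$ would have a smaller nonempty support, contrary to the choice of $w$. Hence both sets of columns have rank $|D|-1$, and $\Phi$ is critical.

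The prescription and the set $D$ were fixed before any sampling. Independent uniform elements of $\cX$ fall into the required parts with probability at least $Q_0^{-rL'}$. By \eqref{eq:count}, the lemma holds with $d=|D|$, with $d'$ the number of test columns, and with
\[
N=\max\{Q_0,rL'\},\qquad c_1=Q_0^{-rL'}\bigl(c_0^{\,r}\pi_0^E-E\epsilon\bigr).
\]
\end{IEEEproof}

\end{document}
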